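# On Universality of Deep Equivariant Networks Without the Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth is known to make an equivariant network universal up to entry-wise separation, provided the repeated layer space contains the identity. Common layers, such as graph convolutions, violate this hypothesis. We determine what depth does without it. Universality classes need not stabilize, but they are always eventually periodic. The identity can be replaced by any invertible filter: depth $O(n^4)$ then gives entry-wise universality on $n$ entries, even when separation keeps changing forever. For commuting or adjoint-closed filters we obtain a necessary and sufficient condition. For circular convolutions it says that the passband is a subgroup. General layer spaces behave very differently. Already for the Klein four-group, the first universal depth can be doubly exponential, one more layer can destroy universality again, and deciding whether depth suffices is PSPACE-hard. The doubly exponential bound is tight up to logarithmic factors in the top exponent.

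## 1 Introduction

Equivariant networks build symmetry into a model by restricting its linear layers (Cohen & Welling, 2016). The restriction limits which inputs the model can tell apart. The best one can hope for is that it approximates every target compatible with this limit.

Pacini et al. (2026) identified the appropriate limit for equivariant outputs, *entry-wise separation*, and proved that depth attains it. If a layer space is repeated often enough, separation stabilizes, and one further layer gives universality. Their theorem assumes that the repeated layer space contains the identity. This lets a deeper network imitate a shallower one, so that expressivity can only grow.

The assumption excludes familiar models. A graph convolution (Kipf & Welling, 2017) averages each vertex with its neighbors and has no separate weight for the vertex itself. We therefore ask: **does depth still lead to universality when the layers cannot copy their input, and if so, how much depth is needed?**

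Graph convolutions on short cycles already show three different answers. On the pentagon, deep networks approximate the same maps with or without the identity. On the square, all large depths are entry-wise universal, but even and odd depths give different classes forever. On the hexagon, no depth is entry-wise universal.

Our contributions are the following.

- For every layer space, the universality classes are eventually periodic in the depth (Theorem 1).
- Depth gives entry-wise universality whenever the identity lies in the algebra generated by the filters. One invertible filter guarantees this at polynomial depth (Theorem 2).
- For commuting or adjoint-closed filters, we characterize exactly when depth suffices (Theorem 3). We also give a spectral condition under which adding the identity changes nothing (Corollary 1).
- In general, permanent universality can require exponential depth, and the first universal depth can be doubly exponential (Theorem 4). Both bounds nearly match those of Theorem 1.

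## 2 Related Work

Separation power has been studied through the Weisfeiler–Leman test (Morris et al., 2019; Xu et al., 2019) and converted into approximation results by Stone–Weierstrass arguments (Azizian & Lelarge, 2021; Geerts & Reutter, 2022). For general finite groups, Pacini et al. (2025a) proved a stabilization theorem for separation. Pacini et al. (2025b) showed that separation need not determine the approximable functions. The closest work is Pacini et al. (2026), whose framework we use and whose depth theorem is a special case of Theorem 2. More recent studies treat approximation rates (Siegel et al., 2026) and the interactions created by one nonlinear layer (Shayestehfar, 2026).

The role of the self-weight has been examined for graph networks. Xu et al. (2019) recover a vertex's own feature through an irrational weight. Geerts et al. (2021) show that graph convolutions cannot always simulate the Weisfeiler–Leman test and that an extra parameter repairs this. Oono & Suzuki (2020) prove a loss of information with depth under bounds on the weights, which we do not impose. We know of no earlier account of how universality classes evolve with depth for general layer spaces without the identity.

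Our lower bounds borrow three devices. The AND gate is a version of the gadget of Cai et al. (1992), of the kind Grohe (1999) used to evaluate monotone circuits by color refinement. Negation is removed as in Goldschlager (1977). Combining many short periods into a long one goes back to Stockmeyer & Meyer (1973). Color refinement never forgets, so its gates switch only once. Without the identity they can be reused.

## 3 Preliminaries

### 3.1 Layer Spaces

Let $G$ be a finite group acting on a set $X$ of size $n$. Let $E\subseteq\mathbb R^X$ be the space of $G$-fixed vectors, also viewed as constant maps. A *layer space* from a permutation representation $V$ to $\mathbb R^X$ is a set
$$M=\{v\mapsto \phi v+e \mid \phi\in\Lambda,\ e\in E\},$$
where $\Lambda$ is a subspace of $\operatorname{Hom}_G(V,\mathbb R^X)$. We call the elements of $\Lambda$ *filters*. The space $M^{k\times h}$ consists of the maps from $k$ channels to $h$ channels given by arrays of elements of $M$.

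From now on, $M$ without a subscript goes from $\mathbb R^X$ to itself, and $\Lambda$ is its space of filters. We write $\Lambda W$ for the span of all $\phi w$ with $\phi\in\Lambda$ and $w\in W$. We write $\Lambda^p$ for the span of all products of $p$ filters.

**Example 1.**

1. The point-wise layer space $C$ has $\Lambda=\mathbb R\,\mathrm{id}$.
2. The PointNet layer space $P$ has $G=S_n$ and $\Lambda=\operatorname{span}(\mathrm{id},\mathbb 1\mathbb 1^\top)$.
3. The graph convolution $\mathrm{GC}_n$ on the $n$-cycle, $n\ge3$, has $G=X=\mathbb Z_n$ and $\Lambda=\mathbb RA$, where $(Av)_i=(v_{i-1}+v_i+v_{i+1})/3$. It does not contain the identity.

### 3.2 Universality Classes and Separation

Fix a continuous non-polynomial activation $\sigma$, applied entry-wise. The *universality class* $\mathcal U_\sigma(M_1,\dots,M_r)$ is the closure of the set of networks
$$\psi_r\circ\sigma\circ\dots\circ\sigma\circ\psi_1,\qquad \psi_i\in M_i^{h_{i-1}\times h_i},$$
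with $h_0=h_r=1$ and arbitrary hidden widths. Closures refer to uniform convergence on compact sets.

An *encoder* is a nonempty list $M_1,\dots,M_f$ of layer spaces leading from some $V$ to $\mathbb R^X$. Given an encoder, put
$$\mathcal U_d=\mathcal U_\sigma(M_1,\dots,M_f,\underbrace{M,\dots,M}_{d}),\qquad d\ge0 .$$
The *plain* class $\mathcal U^d_\sigma(M)$ uses $d$ copies of $M$ and nothing else. It equals $\mathcal U_{d-1}$ for the encoder $(M)$.

**Definition 1 (Entry-wise universality; Pacini et al., 2026).** For a class $\mathcal U$ and $x\in X$, let $\rho_x$ be the set of pairs $(v,w)$ with $f(v)_x=f(w)_x$ for all $f\in\mathcal U$. Put $\bar\rho=(\rho_x)_{x\in X}$. Let $\mathcal C_{\bar\rho}$ consist of the continuous equivariant maps whose $x$-th entry respects $\rho_x$ for every $x$. The class is *entry-wise universal* if $\mathcal U=\mathcal C_{\bar\rho}$.

Below, "universal" always has this meaning. We write $\bar\rho_d$ for the entry-wise separation of $\mathcal U_d$, and $\mathcal A_d=\mathcal C_{\bar\rho_d}$.

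**Definition 2 (Threshold).** The *threshold* $D(M)$ is the least $D\ge1$ such that $\mathcal U_d$ is universal for every encoder and every $d\ge D$. If no such $D$ exists, then $D(M)=\infty$.

**Prior Work.** In this notation, the relevant known results are as follows.

1. Deep PointNets satisfy $\mathcal U^d_\sigma(P)=\mathcal C_{S_n}(\mathbb R^n,\mathbb R^n)$, the space of all continuous equivariant maps (Segol & Lipman, 2020).
2. If $\mathrm{id}\in M$ and $\bar\rho_d=\bar\rho_{d+1}$, then $\mathcal U_{d+1}$ is universal. This happens for all large $d$ (Pacini et al., 2026, Theorem 2 and Corollary 1).
3. Appending the layer space $C$ to any architecture makes it universal (Pacini et al., 2026, Theorem 3).

## 4 Periodicity of Universality Classes

We first describe the effect of one layer. Let $W$ be a subspace of $\mathbb R^X$, of $\mathbb R^X\oplus\mathbb R^X$, or of $\mathcal C(V,\mathbb R^X)$. Write $\langle W\rangle$ for the smallest subspace that contains $W$ and is closed under entry-wise products and entry-wise multiplication by $E$. On a direct sum, $\Lambda$ and $E$ act on both summands simultaneously. A superscript $\circ$ selects the maps that vanish at $0\in V$.

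The next lemma is essentially a reformulation of Prior Work 3. Appendix A gives a direct proof.

**Lemma 1.** For every $d\ge0$, the space $\mathcal A_d$ is the closed algebra generated by $\mathcal U_d$, and $\mathcal U_{d+1}=\overline{\Lambda\mathcal A_d+E}$. Moreover, $\mathcal U_d=E\oplus\mathcal U_d^\circ$ and $\mathcal A_d=E\oplus\mathcal A_d^\circ$, with
$$\mathcal A_d^\circ=\overline{\langle\mathcal U_d^\circ\rangle},\qquad \mathcal U_{d+1}^\circ=\overline{\Lambda\mathcal A_d^\circ}.$$

**Theorem 1.** Let $b=(2n+1)!$. For every layer space and every encoder,
$$\mathcal U_{d+b!}=\mathcal U_d\qquad\text{for all } d\ge b.$$
Consequently:

1. If every encoder gives a universal class at all sufficiently large depths, then $D(M)\le b=2^{O(n\log n)}$.
2. If a given encoder has a universal depth $d\ge1$, then the first such depth is less than $b+b!=2^{2^{O(n\log n)}}$.

*Proof.* For $v,w\in V$, put
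$$L_d(v,w)=\{(f(v),f(w))\mid f\in\mathcal A_d^\circ\}\subseteq\mathbb R^X\oplus\mathbb R^X .$$
Evaluation is continuous and respects products, filters and multiplication by $E$. Since finite-dimensional subspaces are closed, Lemma 1 gives
$$L_{d+1}=\langle\Lambda L_d\rangle. \tag{1}$$
A subalgebra of $\mathbb R^{2n}$, unital or not, consists of the vectors that vanish on some set of coordinates and are constant on the blocks of a partition of the others. Subalgebras thus correspond to partitions of $2n+1$ points, and there are at most $b$ of them.

Each sequence $L_d(v,w)$ is therefore periodic from $d=b-1$ on, with period at most $b$. These spaces together determine $\bar\rho_d$. Hence $\mathcal A_{d+b!}=\mathcal A_d$ for $d\ge b-1$, and Lemma 1 gives the claim about $\mathcal U_d$. Both consequences follow from periodicity. ∎

If $\mathrm{id}\in M$, the sequence (1) increases, so it is constant from $d=2n$ on. Prior Work 2 then gives $D(M)\le2n+1$. Section 5 shows when a polynomial bound survives without the identity. Section 6 shows that, in general, Theorem 1 is close to optimal.

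## 5 Universality Without Stabilization

### 5.1 Replacing the Identity

Repeated layers may force some entries to coincide, or to be constant, for all inputs. The following space records what remains.

**Definition 3 (Core).** Put $Q_0=\mathbb R^X$ and $Q_{j+1}=\langle\Lambda Q_j\rangle$. This sequence decreases, so it is constant from $j=n$ on. The *core* of $M$ is $Q=Q_n$.

The core satisfies $\langle\Lambda Q\rangle=Q$, so every filter maps $Q$ into itself. If some filter is invertible, then $Q=\mathbb R^X$.

**Theorem 2.** Suppose that some element of $\Lambda+\Lambda^2+\cdots$ acts as the identity on $Q$.

1. If $\bar\rho_d=\bar\rho_{d+T}$ for some $T\ge1$, then $\mathcal U_{d'}$ is universal for every $d'>d$. In particular, $D(M)<\infty$.
2. The hypothesis holds whenever some $B\in\Lambda^p$ is invertible on $Q$. In that case
$$D(M)\le d_0+1,\qquad\text{where } d_0=2p^2n^4+n .$$

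Appendix B contains the proofs for this section. Part 1 with $T=1$ and $\mathrm{id}\in M$ is Prior Work 2.

Part 2 cannot be proved by waiting for separation to repeat. A single permutation filter can already have a superpolynomial period. Instead, we show that (1) eventually just transports a subspace by $B$, and that $n^3$ consecutive transports force all later ones.

**Remark 1.** A linear bound is impossible in part 2. Let $G$ be trivial and $\Lambda=\mathbb RA$, where $A$ is the companion matrix of $t^n-t-1$. This matrix is invertible and nonnegative, and its first entry-wise positive power has exponent $d=(n-1)^2+1$ (Wielandt, 1950).

Use the encoder $(C)$ and a standard basis vector $v$ for which $A^{d-1}v$ has a zero entry. By Lemma 1, the values of $\mathcal A_j^\circ$ at $v$ form the coordinate subspace on the support of $A^jv$. The values of $\mathcal A_d^\circ$ at $v$ thus fill $\mathbb R^n$, while those of $\mathcal U_d^\circ$ have smaller dimension. Hence $D(M)>(n-1)^2+1$.

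### 5.2 Commuting and Adjoint-Closed Filters

For two large families, the hypothesis of Theorem 2 is also necessary. They include every one-dimensional filter space, all circular convolutions, and all spaces spanned by symmetric matrices.

**Theorem 3.** Suppose that the filters commute, or that $\Lambda$ is closed under adjoints for some inner product. The following are equivalent.

1. $\mathcal U^d_\sigma(M)$ is universal for some $d\ge2$.
2. $\Lambda Q=Q$.
3. $D(M)\le8n^4+n+1$.

In these families, depth either succeeds after polynomially many layers or never succeeds for the plain network. Linear algebra decides which case occurs.

**Example 2 (Circular convolutions).** Let $X=G$ be abelian and $\Lambda\ne0$. The *passband* $\Sigma$ is the set of characters not annihilated by every filter. After complexification, $Q$ is spanned by the subgroup generated by $\Sigma$, and $\Lambda Q$ is spanned by $\Sigma$. So depth gives universality exactly when $\Sigma$ is a subgroup.

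The filter of $\mathrm{GC}_n$ has eigenvalues $(1+2\cos(2\pi k/n))/3$. The condition therefore holds if and only if $3\nmid n$ or $n=3$. It fails for the hexagon.

The spectrum also controls the period.

**Corollary 1.** In Theorem 2(2), suppose that no quotient of two distinct eigenvalues of $B|_Q$ is a root of unity. Then the following hold for $d>d_0$.

1. $\mathcal U_{d+p}=\mathcal U_d$. In particular, an adjoint-closed layer space with $\Lambda Q=Q$ has eventual period one or two.
2. If $p=1$ and $Q=\mathbb R^X$, then neither $\mathcal U_d$ nor $\mathcal U^{d+1}_\sigma(M)$ changes when $M$ is replaced by $M+\mathbb R\,\mathrm{id}$.

The bound of two resembles the period theorem of Goles & Olivos (1980) for symmetric threshold dynamics. Part 2 applies to any symmetric graph filter whose eigenvalues satisfy $\lambda+\mu\ne0$ for all $\lambda,\mu$. For such a filter, a separate self-weight adds nothing at large depth. An example is $\mathrm{GC}_5$, where $3A$ has eigenvalues $3$ and $(1\pm\sqrt5)/2$.

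**Example 3 (The square).** Let $\tau$ exchange opposite vertices of the $4$-cycle. The filter of $\mathrm{GC}_4$ is $A=\tau A_0$, where $A_0=(\mathbb 1\mathbb 1^\top-\mathrm{id})/3$. The permutation $\tau$ commutes with $A_0$ and with $\sigma$, and it fixes the biases. A network with $d$ layers is therefore $\tau^d$ composed with a network built from $A_0$.

The eigenvalues of $A_0$ are $1$ and $-1/3$. Corollary 1 and Prior Work 1 give, for all large $d$,
$$\mathcal U^d_\sigma(\mathrm{GC}_4)=\tau^d\circ\mathcal C_{S_4}(\mathbb R^4,\mathbb R^4).$$
These classes are all universal, and yet separation never stabilizes. Large even depths approximate the identity map, and no odd depth does.

## 6 Lower Bounds for General Layer Spaces

**Theorem 4.** Let $G=\mathbb Z_2\times\mathbb Z_2$ and $m\ge3$.

1. There is a layer space with $n=O(m\log m)$ and $D(M)<\infty$ such that $\mathcal U^d_\sigma(M)$ is not universal for any $2\le d\le2^m$.
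2. There are a layer space with $n=O(m\log m)$ and a one-layer encoder for which infinitely many depths $d\ge1$ are universal. The first of them, and every gap between consecutive ones, is at least $2^{2^m}$.
3. Given integer matrices spanning $\Lambda$, it is PSPACE-hard to decide whether $D(M)<\infty$. It is also PSPACE-hard to decide whether $\mathcal U^d_\sigma(M)$ is universal for some $d\ge2$.

Together with Theorem 1, this determines both worst cases up to logarithmic factors. The largest finite threshold is $2^{\tilde\Theta(n)}$, and the latest first universal depth is $2^{2^{\tilde\Theta(n)}}$.

The proof is in Appendix C. It rests on the fact that the product of two distinct nontrivial characters of $G$ is the third. An orbit that receives two of them can pass on the third after an activation, which gives an AND gate. The same event obstructs universality, because the last layer has no activation after it. Different inputs can start counters of different lengths, and universality requires all of these counters to finish together.

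**Remark 2.** A final layer $C$ restores universality, by Prior Work 3, but it does not remove the oscillation. The resulting class is $\mathcal A_d$, which determines $\mathcal U_{d+1}$. In Theorem 4(2), its eventual period is therefore doubly exponential too.

## 7 Limitations

For layer spaces with an invertible filter, we locate the worst threshold only between orders $n^2$ and $n^4$. We give no algorithm to match the PSPACE lower bound. The examples in Theorem 4 are artificial, and the doubly exponential one uses an encoder. Widths and weights are unbounded throughout, so the results do not address conditioning or training.

## 8 Conclusions

In the known depth theorem, the identity provides both monotonicity and universality. These properties come apart. An invertible filter is enough for universality at polynomial depth, while the approximable functions may cycle forever. With no condition on the filters, the universality class can track an arbitrary space-bounded computation, and universality can be confined to rare, isolated depths.

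## Appendix A. Periodicity of Universality Classes

*Proof of Lemma 1.* Let $\mathcal N_d$ be the set of networks whose closure is $\mathcal U_d$. Running networks in parallel shows that $\mathcal N_d$ is a vector space containing $E$, and that
$$\mathcal N_{d+1}=\Lambda\operatorname{span}\{\sigma\circ f\mid f\in\mathcal N_d\}+E. \tag{2}$$

Let $\mathcal B$ be the closed algebra generated by $\mathcal U_d$. By the Weierstrass theorem, it contains every $\sigma\circ f$ in (2). Conversely, the functions $t\mapsto\sigma(a\cdot t+c)$ span a dense subspace of $\mathcal C(\mathbb R^k)$ (Leshno et al., 1993). So every polynomial in $f_1,\dots,f_k\in\mathcal N_d$ lies in the closure of the span in (2). That closure is therefore $\mathcal B$, and $\mathcal U_{d+1}=\overline{\Lambda\mathcal B+E}$.

Clearly $\mathcal B\subseteq\mathcal A_d$. For the reverse inclusion, view maps as real functions on $V\times X$. By Stone–Weierstrass, $\mathcal B$ contains every continuous function that agrees at all pairs of points not separated by $\mathcal U_d$.

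Let $(v,x),(w,y)$ be such a pair. Since $E\subseteq\mathcal U_d$, we have $y=gx$ for some $g\in G$. Equivariance gives $(v,g^{-1}w)\in\rho_x$. Every $f\in\mathcal A_d$ then satisfies $f(v)_x=f(g^{-1}w)_x=f(w)_y$. Hence $\mathcal A_d=\mathcal B$.

Finally, every equivariant map has $f(0)\in E$, which gives the two direct sums. We have $\Lambda E\subseteq E$, and the algebra generated by $\mathcal U_d$ is $E+\langle\mathcal U_d^\circ\rangle$. Applying the continuous projection $f\mapsto f-f(0)$ gives the last two formulas. ∎

## Appendix B. Universality Without Stabilization

By (1), we have $L_d\subseteq Q_d\oplus Q_d$. In particular, maps in $\mathcal A_d^\circ$ take values in $Q$ once $d\ge n$.

**Lemma 2.** Under the hypothesis of Theorem 2, for every $T\ge1$ some element of $\sum_{j\ge1}\Lambda^{jT}$ acts as the identity on $Q$.

*Proof.* Restrict all filters to $Q$, complexify, and write $\mathrm{id}=\sum_{j\ge1}B_j$ as a finite sum with $B_j\in\Lambda^j$. Consider the subalgebra
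$$\mathcal R=\sum_{j\ge1}\Lambda^jt^j\ \subseteq\ \operatorname{End}(Q)[t]/(t^T-1)\cong\prod_{\zeta^T=1}\operatorname{End}(Q).$$
For each $T$-th root of unity $\zeta$, the element $\sum_j\zeta^{-j}B_jt^j$ of $\mathcal R$ evaluates to the identity at $\zeta$. So each polynomial $r\mapsto\det r(\zeta)$ is nonzero on $\mathcal R$, and some $r\in\mathcal R$ avoids the zeros of all of them.

This $r$ is invertible in the ambient algebra. By Cayley–Hamilton, the unit is a polynomial in $r$ without constant term, so it lies in $\mathcal R$. Take its coefficient of $t^0$, and then take real parts. ∎

*Proof of Theorem 2(1).* By Lemma 1, $\mathcal A_t$ determines $\mathcal A_{t+1}$. Hence $\mathcal A_{t+T}=\mathcal A_t$ for all $t\ge d$. For such $t$, periodicity shows that the maps in $\mathcal A_{t+1}^\circ$ take values in $Q$. Lemma 2 and the inclusions $\Lambda\mathcal A_i^\circ\subseteq\mathcal A_{i+1}^\circ$ give
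$$\mathcal A_{t+1}^\circ\subseteq\sum_{j\ge1}\Lambda^{jT}\mathcal A_{t+1}^\circ\subseteq\sum_{j\ge1}\Lambda\mathcal A_{t+jT}^\circ=\Lambda\mathcal A_t^\circ\subseteq\mathcal U_{t+1}^\circ .$$
So $\mathcal U_{t+1}=\mathcal A_{t+1}$. By Theorem 1, we may take $d=b$ for every encoder. ∎

*Proof of Theorem 2(2).* By Cayley–Hamilton, the identity of $Q$ is a polynomial in $B|_Q$ without constant term. So part 1 applies.

Fix $v,w$ and write $L_d=L_d(v,w)$. For $d\ge n$, we have $BL_d\subseteq L_{d+p}\subseteq Q\oplus Q$. All operators below are restricted to $Q$. We claim that
$$L_{d+p}=BL_d\qquad\text{for all } d\ge d_0. \tag{3}$$

*Finding a long run.* Along each residue class modulo $p$, the dimension of $L_d$ is nondecreasing for $d\ge n$. It increases whenever $L_{d+p}\ne BL_d$, so there are at most $2np$ such indices in total.

Put $K=n^3$. Among $2np+1$ consecutive intervals of length $Kp$ starting at $n$, one contains no such index. Thus there is an $s$ with $n\le s\le d_0$ and
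$$L_{d+p}=BL_d\qquad\text{for } s\le d<s+Kp .$$

*Extending the run.* Define $L'_{r+jp}=B^jL_r$ for $s\le r<s+p$ and $j\ge0$. Then $L'_d\subseteq L_d$ for all $d\ge s$, with equality when $d<s+(K+1)p$. Consequently the inclusions
$$L'_d\cdot L'_d\subseteq L'_d,\qquad E\cdot L'_d\subseteq L'_d,\qquad \Lambda L'_d\subseteq L'_{d+1} \tag{4}$$
hold for $d=r+jp$ with $j<K$.

Define bilinear maps $\mu_j:Q\times Q\to Q$ by $\mu_j(u,u')=B^{-j}(B^ju\cdot B^ju')$, and apply them to each summand of $Q\oplus Q$. For $d=r+jp$, the inclusions (4) are equivalent to
$$\mu_j(L'_r,L'_r)\subseteq L'_r,\qquad B^{-j}eB^jL'_r\subseteq L'_r,\qquad B^{-j}\phi B^jL'_r\subseteq L'_{r+1}$$
for all $e\in E$ and $\phi\in\Lambda$.

The sequence $\mu_j$ is the orbit of a linear operator on the space of bilinear maps, which has dimension at most $n^3$. By Cayley–Hamilton, every $\mu_j$ is a linear combination of $\mu_0,\dots,\mu_{K-1}$. The same holds for the sequences $B^{-j}eB^j$ and $B^{-j}\phi B^j$. Hence (4) holds for all $d\ge s$. Induction with (1) now gives $L_d\subseteq L'_d$, which proves (3).

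*Conclusion.* By (3), the subspaces $B^jL_{d_0}$ are subalgebras, so they take finitely many values. Since $B$ is invertible, they return to $L_{d_0}$. Thus $L_{d_0}$ is a periodic point of (1), with period at most $b$. This holds for all $v,w$, so $\bar\rho_{d_0}=\bar\rho_{d_0+b!}$. Part 1 completes the proof. ∎

*Proof of Theorem 3.* The implication (3) ⇒ (1) follows by taking the encoder $(M)$.

(1) ⇒ (2). As $v$ ranges over $Q$, the subalgebra $\langle\Lambda v\rangle$ takes finitely many values $Q'\subseteq Q$. The corresponding subspaces $\{v\in Q\mid\Lambda v\subseteq Q'\}$ cover $Q$, so one of them equals $Q$. That $Q'$ contains $\langle\Lambda Q\rangle=Q$. Hence $\langle\Lambda v\rangle=Q$ for some $v\in Q$.

Use the encoder $(M)$. By Lemma 1 and induction, for every $d\ge0$ the values of $\mathcal A_d^\circ$ at $v$ form $Q$. The values of $\mathcal U_{d+1}^\circ$ at $v$ form $\Lambda Q$. Universality forces these spaces to agree.

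(2) ⇒ (3). By Theorem 2, it suffices to find an element of $\Lambda$ or $\Lambda^2$ that is invertible on $Q$.

Suppose the filters commute. The complexification of $Q$ splits into joint generalized eigenspaces, whose eigenvalues are linear functionals on $\Lambda$. If one functional were zero, the filters would be simultaneously strictly triangular on that summand, contradicting $\Lambda Q=Q$. So a generic filter is invertible on $Q$.

Suppose instead that $\Lambda$ is closed under adjoints. Let $B=\sum_i\phi_i\phi_i^*\in\Lambda^2$, where the $\phi_i$ form a basis of $\Lambda$. If $u\in Q$ and $(Bu,u)=0$, then every $\phi_i^*u$ vanishes. So $u$ is orthogonal to $\Lambda Q=Q$, and $u=0$. Thus $B|_Q$ is positive definite. ∎

*Proof of Corollary 1.* Let $d\ge d_0$. By (3) and finiteness, $B^kL_d=L_d$ for some $k\ge1$. The map $t\mapsto t^k$ is injective on the spectrum of $B|_Q$ and has nonzero derivative there. Hermite interpolation of its local inverses expresses $B|_Q$ as a polynomial in $B^k|_Q$, which we may take to be real.

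Hence $L_{d+p}=BL_d=L_d$. This gives $\mathcal A_{d+p}=\mathcal A_d$ and proves part 1. In the adjoint-closed case, use the positive definite $B$ constructed above.

For part 2, the closed algebra $\mathcal A=\mathcal A_{d_0}$ is $\Lambda$-invariant and equals $\mathcal U_d$ for all $d>d_0$. It contains $B^{d_0}\mathcal A_0$. Since $B^{-1}$ is a polynomial in $B$, it contains $\mathcal A_0$. By Lemma 1, all classes built with $M+\mathbb R\,\mathrm{id}$ therefore lie in $\mathcal A$. They also contain the corresponding classes built with $M$, which proves the claim for $\mathcal U_d$.

For the encoder $(M)$, the algebra $\mathcal A$ contains $v\mapsto Bv$, and hence $v\mapsto v$. The same argument then applies when the first layer is enlarged as well. ∎

## Appendix C. Lower Bounds for General Layer Spaces

### C.1 Layer Spaces from Labeled Graphs

Let $G=\mathbb Z_2\times\mathbb Z_2$, with character group $\widehat G=\{1,\alpha,\beta,\gamma\}$. Take a finite set $J$ of nodes and a set of arcs $i\xrightarrow{\chi}j$ labeled by characters. We always include $i\xrightarrow{1}j$ for all $i,j\in J$.

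Let $X=J\times G$, with $G$ acting by translation. Write $\chi^{(j)}\in\mathbb R^X$ for the vector equal to $\chi$ on $\{j\}\times G$ and to zero elsewhere. These vectors form a basis. An arc $i\xrightarrow{\chi}j$ defines the equivariant filter that sends $\chi^{(i)}$ to $\chi^{(j)}$ and annihilates the other basis vectors. Four times this filter is an integer matrix. Let $\Lambda$ be the span of these filters.

Fix an encoder. Let $F_d(j,\chi)\subseteq\mathcal C(V)$ be the space of coefficients of $\chi^{(j)}$ in maps from $\mathcal A_d$. Lemma 1 gives
$$\mathcal U_{d+1}=\bigoplus_{j,\chi}Z_{d+1}(j,\chi)\,\chi^{(j)},\qquad Z_{d+1}(j,\chi)=\overline{\sum_{i\xrightarrow{\chi}j}F_d(i,\chi)} . \tag{5}$$
Taking products shows that, for $d\ge1$,
$$\mathcal A_d=\bigoplus_{j,\chi}F_d(j,\chi)\,\chi^{(j)},\qquad F_d(j,\chi)F_d(j,\psi)\subseteq F_d(j,\chi\psi). \tag{6}$$

For an input $v$, let $S_d(j)$ be the set of characters $\chi$ for which some member of $F_d(j,\chi)$ is nonzero at $v$. It always contains $1$. The set of characters that $j$ *receives* at depth $d+1$ is
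$$R_{d+1}(j)=\{\chi\mid \chi\in S_d(i)\text{ for some arc } i\xrightarrow{\chi}j\}.$$
By (5), the values of $\mathcal U_{d+1}$ at $v$ are spanned by the $\chi^{(j)}$ with $\chi\in R_{d+1}(j)$. Therefore
$$S_{d+1}(j)\text{ is the subgroup generated by }R_{d+1}(j). \tag{7}$$
Call $j$ *defective* at depth $d$ if $R_d(j)$ is not a subgroup. This means that $j$ receives exactly two nontrivial characters.

**Lemma 3.** If some input has a defective node at depth $d\ge1$, then $\mathcal U_d$ is not universal. For $d>b$, the converse holds.

*Proof.* At an input with a defective node, the values of $\mathcal U_d$ are not closed under products. This proves the first claim.

For the converse, the trivial arcs give $F_t(i,1)\subseteq F_{t+1}(j,1)$ for all $i,j,t$. By the periodicity in Theorem 1, these spaces all equal one closed unital algebra $\mathcal I$ when $t\ge b$.

Let $d>b$, and suppose no input has a defect at depth $d$. Fix $j$ and $\chi$. By (5) and (6), $Z=Z_d(j,\chi)$ is a closed $\mathcal I$-submodule of $F=F_d(j,\chi)$. The absence of defects means that $Z$ and $F$ have the same common zeros.

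Take $f\in F$, a compact set $\Omega\subseteq V$ and $\varepsilon>0$. Choose $h_1,\dots,h_k\in Z$ so that $s=\sum_ih_i^2$ is positive on $\Omega\cap\{|f|\ge\varepsilon\}$. By (6), both $s$ and $fh_i$ lie in $\mathcal I$. So does $1/(s+\delta)$ for every $\delta>0$. Hence
$$f\,\frac{s}{s+\delta}=\sum_i\frac{fh_i}{s+\delta}\,h_i\in Z .$$
For small $\delta$, this function is within $\varepsilon$ of $f$ on $\Omega$. Thus $Z=F$, and $\mathcal U_d=\mathcal A_d$. ∎

### C.2 Iterating a Boolean Circuit

Let $\Phi:\{0,1\}^k\to\{0,1\}^k$ and $H:\{0,1\}^k\to\{0,1\}$ be computed by a leveled circuit of fan-in two. Suppose it has $\lambda$ levels of width at most $w$, where $w\ge k$. We regard $\Phi$ as a state update and $H$ as a halting test.

Represent each bit $s_i$ by two *rails* $(s_i^+,s_i^-)=(s_i,\neg s_i)$. De Morgan's laws give AND/OR circuits $\Phi_i^\pm$ and $H^+$ that compute the corresponding outputs from the rails. Put
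$$\mathrm{full}=\bigwedge_i(s_i^+\vee s_i^-),\qquad \mathrm{clash}=\bigvee_i(s_i^+\wedge s_i^-).$$
A *round* updates the rails and one extra wire $h$ by
$$s_i^\pm\leftarrow\mathrm{full}\wedge\Phi_i^\pm,\qquad h\leftarrow\mathrm{clash}\vee(\mathrm{full}\wedge H^+).$$
Every assignment of the rails is of one of three kinds.

- It has a *clash*. Then the round sets $h$ to true.
- It is *valid*, meaning that it represents a state $s$. Then the round produces $\Phi(s)$ and sets $h=H(s)$.
- It is neither. Then this round and all later rounds set the rails and $h$ to false.

Lay out a round as a cycle of levels $W_0,W_1,\dots,W_\ell=W_0$. The level $W_0$ consists of the rails and $h$. Each wire of $W_{i+1}$ is the AND or OR of two possibly equal wires of $W_i$. We let $W_1$ merely copy the rails, using OR gates. This can be done with $2\le\ell=O(\lambda+\log k)$ levels of width $O(w)$.

We now build a labeled graph. Its *circuit nodes* are the wires $c$ and the auxiliary nodes $c',c''$ listed below. It has four further nodes: a supply $z$, two alarm nodes $a,a'$, and a witness $y$. Fix a subset $Y\subseteq W_0$. The nontrivial arcs are as follows.

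| Component | Arcs |
|---|---|
| $c=c_1\vee c_2$ | $c_1\xrightarrow{\alpha}c'$, $\ c_2\xrightarrow{\alpha}c'$, $\ c'\xrightarrow{\alpha}c$ |
| $c=c_1\wedge c_2$ | $c_1\xrightarrow{\alpha}c'$, $\ z\xrightarrow{\gamma}c'$, $\ c'\xrightarrow{\beta}c$, $\ c_2\xrightarrow{\alpha}c''$, $\ z\xrightarrow{\beta}c''$, $\ c''\xrightarrow{\gamma}c$ |
| Supply | $j\xrightarrow{\alpha,\beta,\gamma}z$ for every node $j$ |
| Alarm inputs | $h\xrightarrow{\alpha}a$, $\ z\xrightarrow{\beta}a$, $\ z\xrightarrow{\gamma}a'$ |
| Alarm outputs | $a\xrightarrow{\alpha,\gamma}j$ and $a'\xrightarrow{\alpha,\beta}j$ for every node $j$ |
| Witness | $z\xrightarrow{\beta}y$, and $j\xrightarrow{\alpha}y$ for every circuit node $j\notin W_0\setminus Y$ |

The resulting layer space has $n=O(w\ell)$. We analyze (7) from an arbitrary initial state $S_0$. Call a circuit node *lit* at depth $d$ if $\alpha\in S_d(j)$.

**Supply.** Let $\Gamma$ be the subgroup generated by all the sets $S_0(j)$. Every $S_d(j)$ lies in $\Gamma$, and $S_d(z)=\Gamma$ for $d\ge1$. If $\Gamma\ne\widehat G$, no defect ever occurs. We therefore assume $\Gamma=\widehat G$. Then $z$ is not defective at any depth $d\ge2$.

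**Alarm.** Call the alarm *silent* at depth $d$ if $S_d(a)\subseteq\{1,\beta\}$ and $S_d(a')\subseteq\{1,\gamma\}$. The alarm outputs then carry nothing. The alarm remains silent at the next depth exactly when $h$ is not lit.

For $d\ge2$, the subgroups $S_d(a)$ and $S_d(a')$ contain $\beta$ and $\gamma$, respectively. If the alarm is not silent at such a depth, one of them equals $\widehat G$. Both then equal $\widehat G$ from depth $d+1$ on. From depth $d+2$ on, every node receives every character, and there are no defects.

**Gates.** Suppose the alarm stays silent and $S_d(z)=\widehat G$. In an AND gate, $\beta\in S_{d+1}(c')$ exactly when $c_1$ is lit at depth $d$. Likewise, $\gamma\in S_{d+1}(c'')$ exactly when $c_2$ is lit at depth $d$. So $c$ is lit at depth $d+2$ exactly when both inputs were lit.

OR gates also take two steps, and they do not need the supply. A round therefore takes $2\ell$ steps. If the alarm stays silent and no circuit node is lit from some depth on, then eventually every node other than $z$ receives at most one nontrivial character. In that case the defects cease.

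**Lemma 4.** If every orbit of $\Phi$ contains a state with $H=1$, then $D(M)<\infty$.

*Proof.* We show that defects cease from every initial state. This is clear if $\Gamma\ne\widehat G$, or if the alarm fails to be silent at some depth $d\ge2$.

Otherwise, consider each residue class of depths $d\ge2$ modulo $2\ell$. Along it, the rails evolve by rounds. A clash would light $h$. By hypothesis, a valid assignment would also eventually light $h$. Both are excluded, so the rails become false in every residue class. Eventually no circuit node is lit, and the defects cease.

There are finitely many initial states, so one depth works for all inputs. Lemma 3 and Theorem 1 complete the proof. ∎

Call an initial state *clean* if $S_0(j)\subseteq\{1,\alpha\}$ on the rails and $S_0(j)=\{1\}$ on all other nodes except $z$. Since $W_1$ uses only OR gates, a clean state with $\Gamma=\widehat G$ is simulated correctly from depth $0$. As long as the alarm is silent, the following hold.

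- At depth $2i$, only wires of $W_{i\bmod\ell}$ can be lit. At depth $2i+1$, only auxiliary nodes of the next level can be lit.
- At depth $2\ell t$, the rails hold the result of $t$ rounds.
- If the initial rails are valid, some circuit node is lit at every depth. Otherwise all later rails would be false, whereas rounds preserve validity.

### C.3 Proof of Theorem 4

*Part 1.* Take $Y=W_0$. Given a state $s$, let $v\in\mathbb R^X$ be the sum of $\alpha^{(z)}+\beta^{(z)}+\gamma^{(z)}$ and the vectors $\alpha^{(j)}$ for the true rails $j$ of $s$.

At this input, the first layer of the plain network has the values prescribed by $R_1$ for the clean state that represents $s$ and has $S_0(z)=\widehat G$. Later layers follow (7). While the alarm is silent, the witness receives $\alpha$ and $\beta$ but not $\gamma$, so it is defective. By Lemma 3,
$$H(\Phi^i(s))=0\text{ for all }0\le i<t\quad\Longrightarrow\quad\mathcal U^d_\sigma(M)\text{ is not universal for }2\le d\le2\ell t. \tag{8}$$

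Let $\Phi$ add one to an $m$-bit integer modulo $2^m$, and let $H$ recognize $2^m-1$. The carries are prefix conjunctions, which repeated doubling computes in $O(\log m)$ levels of width $O(m)$. Hence $n=O(m\log m)$. Lemma 4 gives $D(M)<\infty$. Applying (8) with $s=0$ and $t=2^m-1$ gives the lower bound.

*Part 2.* A state is a triple $(q,r,u)$, where $q,r\in\{0,\dots,2^m-1\}$ and $u$ is a bit. Put $r'=0$ if $r=q$, and $r'=r+1\bmod2^m$ otherwise. Define
$$\Phi(q,r,u)=(q,\ r',\ [r'\ne q]),\qquad H=0,\qquad Y=\{u^+\}.$$
Again $n=O(m\log m)$.

The encoder is one layer space on $\mathbb R^X$. Its filters are spanned by those of the arcs $z\xrightarrow{\alpha,\beta,\gamma}z$ and $j\xrightarrow{\alpha}j$. Here $j$ ranges over both rails of each bit of $q$, the negative rails of $r$, and $u^+$.

Every input then gives a clean initial state. Those with $\Gamma\ne\widehat G$ or with invalid rails eventually have no defects, by Section C.2. The valid ones represent exactly the states $(q,0,1)$, and each of these occurs with $S_0(z)=\widehat G$.

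From a valid state, the alarm stays silent forever. If $d\ge2$ and $d\not\equiv1\pmod{2\ell}$, some circuit node outside $W_0$ is lit at depth $d-1$. The witness is then defective at depth $d$. It is also defective at depth $1$ when $S_0(z)=\widehat G$, because $u^+$ is lit initially.

Now let $d=2\ell t+1$ with $t\ge1$. At depth $d-1$ only rails are lit, and the gates they feed are OR gates. So only the witness can be defective, and it is defective exactly when $u=1$ after $t$ rounds. At that time $r=t\bmod(q+1)$. Hence $u=0$ if and only if $q+1$ divides $t+1$.

Let $N=\operatorname{lcm}(1,\dots,2^m)$. By Lemma 3, every universal depth $d\ge1$ lies in
$$\{2\ell t+1\mid t\ge0,\ N\text{ divides }t+1\},$$
and all sufficiently large members of this set are universal. Its least element and its gaps are at least $N$. Finally, $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$ (Nair, 1982), so $N\ge2^{2^m}$.

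*Part 3.* Fix a deterministic polynomial-space machine that decides a PSPACE-complete language and whose halting configurations are fixed points. For a given word, choose $\kappa$ of polynomial size so that the machine halts in fewer than $2^\kappa$ steps.

A state consists of a configuration string and a $\kappa$-bit clock. The map $\Phi$ advances both, acting arbitrarily on strings that encode no configuration. When the clock wraps around, $\Phi$ resets the string to the initial configuration. Let $H=1$ exactly when the clock is maximal and the configuration is accepting. With $Y=W_0$, the layer space can be constructed in polynomial time.

If the machine accepts, every orbit passes through a reset and later reaches $H=1$. Lemma 4 gives $D(M)<\infty$, so deep plain networks are universal. If it rejects, the orbit of the initial configuration with clock zero never reaches $H=1$. By (8), no plain depth $d\ge2$ is universal, and $D(M)=\infty$. ∎
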